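# The Approximation Thresholds of Minimum-Delay Replica Placement under a READ-ONE-WRITE-ALL Policy

Claude

*Autonomous unpublished manuscript*

**Summary.** We consider the problem of locating replicas in a network with metric distances so as to minimize the total access delay, when a read waits for the nearest replica and a write waits for the farthest one. Assuming P ≠ NP, we determine the best approximation factor attainable in polynomial time in four cases. For uniform clients, in the worst case over the update ratio, it is about 1.466 for hop distances and about 1.550 for arbitrary metrics. For clients with arbitrary read and write rates, the corresponding factors are about 1.737 and 1.802. Each factor is attained by a deterministic algorithm that rounds a linear program, and every smaller factor is proved NP-hard.

**Key words:** Data replication – Access delay – Approximation algorithms – Linear programming – NP-hardness

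## 1 Introduction

Under the READ-ONE-WRITE-ALL policy, a client reads a data object from one replica and writes to every replica. Adding a replica therefore helps the readers near it and burdens the writers. The size of the burden depends on what is measured. The *traffic* caused by a write is the sum of the distances to the replicas. The *delay* of a write is the largest of these distances, because the messages travel in parallel.

Cook, Pachl and Pressman [4] studied the traffic. They also wrote down the delay function, as their formula (3.2), and set it aside after one remark about trees. In this paper we ask how well the delay can be minimized in polynomial time.

The delay is not the objective of a facility location problem, since a replica has no opening cost of its own. Once one distant replica is present, many others may be free. We show that the problem nevertheless has sharp approximation thresholds. Rounded to three decimals, they are:

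| | hop distance | arbitrary metric |
|---|---|---|
| uniform clients | 1.466 | 1.550 |
| general clients | 1.737 | 1.802 |

In each case we give an algorithm with the stated factor and prove that any smaller factor is NP-hard. For uniform clients the algorithm works for every update ratio, and the lower bound is approached as a fixed update ratio is taken smaller and smaller.

Two differences from the traffic problem stand out. First, with uniform clients and any fixed positive update ratio, the traffic can be minimized exactly in polynomial time [4]. The delay is hard to approximate even for a fixed ratio, provided the ratio is small. Second, with uniform clients the traffic can always be approximated within 1.463… (see Section 2), which is below every entry of the table.

The paper is organized as follows. Section 2 reviews related work. Section 3 defines the model and states the result. Section 4 solves an extremal problem in one variable, from which all four constants come. The algorithm is in Section 5, and the matching lower bounds are in Section 6.

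## 2 Related work

The traffic problem is proved NP-complete in [4]. With uniform clients and metric distances it is an instance of metric uncapacitated facility location. The threshold for that problem is 1.463…. The lower bound is due to Guha and Khuller [6]. The factor is attained by Hajiaghayi, Mahdian and Mirrokni [8], who build on [11] and improve the factor 1.488 of Li [9]. We know of no earlier approximation algorithm or hardness result for the delay function of [4].

Delay has been studied in other replication models. Gupta, Maggs, Oprea and Reiter [7] place a given quorum system on nodes of limited capacity so as to keep access delays small. Pathegama and Cadambe [13] assign several files to nodes and prove that minimizing the average retrieval latency is NP-hard. Panas [12] analyzes how the choice of reading replicas trades read latency against write latency in leader-based protocols.

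Our linear program rests on the fact that a read delay and a write delay must add up to at least the distance between the two clients. Inequalities of this kind go back to Lipton and Sandberg [10]. They also underlie the controlled broadcast model of Chakinala et al. [3], which is solvable in polynomial time. In that model each source and each sink chooses its own neighborhood, whereas here all writers must reach one common set.

Two further techniques are borrowed. Drawing a rounding parameter from the optimal strategy of a zero-sum game is used for facility location in [9]. Lemma 4 combines the usual list-decoding argument for LABEL COVER with a direct product, and the problem it concerns is a gap version of the monotone satisfiability problem studied in [5].

## 3 Notation

### 3.1 The cost model

Let $V$ be a set of $n$ nodes with a rational metric $d$. We distinguish two kinds of network. In the *weighted* case $d$ is arbitrary. In the *hop* case $d$ is the shortest-path distance in a connected graph with edges of length 1.

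The client at node $i$ writes at rate $w_i\ge0$ and reads at rate $r_i\ge0$; the rates are rational. For a nonempty replica set $R\subseteq V$, put $d(i,R)=\min_{j\in R}d(i,j)$ and

$$
delay(R)=\sum_{i\in V}w_i\max_{j\in R}d(i,j)+\sum_{i\in V}r_i\,d(i,R). \tag{3.1}
$$

The clients are *general* if the rates are unrestricted. They are *uniform* if $w_i=u$ and $r_i=1-u$ for all $i$, where $u\in[0,1]$ is the *update ratio*. For uniform clients, (3.1) is exactly the function $cost_2(R,u)$ of [4].

### 3.2 The four constants

Put $\kappa=1$ for uniform clients and $\kappa=2$ for general clients.

In the hop case, let $c>1$ be the unique solution of

$$
\frac1{c-1}-\ln\frac c{c-1}=\frac1\kappa. \tag{3.2}
$$

This gives $c\approx1.466$ for $\kappa=1$ and $c\approx1.737$ for $\kappa=2$.

In the weighted case, put

$$
g(y)=y+\ln\frac{\kappa+1-y}{\kappa},\qquad h(y)=\kappa e^y+2-\kappa .
$$

On $[0,0.4]$ the function $g'h-gh'$ has derivative $g''h-gh''<0$. It is positive at $0$ and negative at $0.4$. Let $y$ be its zero, and define

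$$
c=\frac{h(y)}{h(y)-\kappa g(y)}. \tag{3.3}
$$

For $\kappa=1$ we get $y\approx0.215$ and $c\approx1.550$. For $\kappa=2$ we get $y\approx0.338$ and $c\approx1.802$.

**Theorem 1.** *In each of the four cases, with $c$ given by (3.2) or (3.3):*

*(a) A deterministic polynomial-time algorithm finds a replica set whose delay is at most $c$ times the minimum. For uniform clients this holds for every update ratio.*

*(b) For every $c'$ with $1\le c'<c$, it is NP-hard to approximate the minimum delay within the factor $c'$. For uniform clients there is $u_0>0$, depending on $c'$, such that this holds for each fixed rational update ratio $u\in(0,u_0]$.*

## 4 An extremal problem in one variable

For $t\ge0$ define the *detour*

$$
p(t)=\begin{cases}\kappa-t&\text{in the hop case,}\\ \max\{0,\lceil\kappa-t\rceil\}&\text{in the weighted case.}\end{cases}
$$

Its meaning is as follows. Suppose that an optimal placement gives the writers delay 1, and that we allow them delay $1+t$. Consider a reader whose optimal delay is $x$. If $x\le t$, we can give this reader a replica of its own. If $x>t$, we can guarantee it delay $x+p(t)$. Section 5 makes this precise, and Section 6 shows that an efficient algorithm cannot do better unless P = NP.

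The next lemma gives the best choice of $t$ and the worst population of readers. We write $[A]$ for the indicator of an event $A$.

**Lemma 1.** *In each of the four cases:*

*(a) There is a bounded random variable $t_0\ge0$ with $\mathbb E\,t_0=c-1$ such that, for all $x>0$,*

$$
\varphi(x):=\mathbb E\big((x+p(t_0))\,[t_0<x]\big)\le cx .
$$

*(b) For every $\eta>0$ there are a finite set $X$ of positive rationals and positive rational weights $m_x$, $x\in X$, such that, for all $t\ge0$,*

$$
\Phi(t):=1+t+\sum_{x\in X,\ x>t}m_x\,(x+p(t))\ \ge\ (c-\eta)\Big(1+\sum_{x\in X}m_x\,x\Big).
$$

*Proof.* We construct a number $T>0$, a distribution function $F$ for $t_0$ on $[0,T]$, and a continuous non-increasing function $G$ on $[0,\infty)$ that vanishes from $T$ on. Let $m$ be the measure on $(0,T]$ with $m((t,\infty))=G(t)$. It has no atoms. Put

$$
\Psi(t)=1+t+\int_{x>t}(x+p(t))\,dm(x)=1+t+(t+p(t))\,G(t)+\int_t^\infty G .
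$$

The construction will have three properties:

1. $\Psi(t)\ge1+T$ for all $t\ge0$, with equality on the support of $t_0$.
2. $\varphi(x)\le cx$ for all $x>0$, with equality for $m$-almost all $x$.
3. $1+T=c\,(1+\int x\,dm)$.

For $t>T$ we have $\Psi(t)=1+t$, and for $x>T$ the function $\varphi$ will have slope 1. So it suffices to check properties 1 and 2 on $[0,T]$. Also, $\Psi(0)=1+\kappa G(0)+\int x\,dm$. Given $\Psi(0)=1+T$, property 3 is therefore equivalent to

$$
1+T=c\,\big(1+T-\kappa G(0)\big). \tag{4.1}
$$

CASE I: hop distance. Let $T=\kappa\ln\frac c{c-1}$, so that $1+T=\kappa/(c-1)$ by (3.2). On $[0,T]$ put

$$
F(t)=c\,(1-e^{-t/\kappa}),\qquad G(t)=1-e^{(t-T)/\kappa}.
$$

Then $F(T)=1$ and $G(0)=1/c$, and (4.1) holds. Since $\int_t^TG=T-t-\kappa G(t)$ and $t+p(t)=\kappa$, we have $\Psi(t)=1+T$ on $[0,T]$. For $x\le T$,

$$
\varphi(x)=\kappa F(x)+\int_0^xF=cx .
$$

CASE II: weighted distance. Let $a=1-y$ and $T=h(y)-1$, so that $T+\kappa-1=\kappa e^y$. Since $0<y<0.4$, we have $1<T<2$. Thus $p=\kappa$ on $[0,1)$ and $p=\kappa-1$ on $[1,T]$. Put $F_1=ca/(a+\kappa)$ and define:

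| range | $F(t)$ | $G(t)$ |
|---|---|---|
| $0\le t\le a$ | $\dfrac{ct}{t+\kappa}$ | $y+\ln\dfrac{a+\kappa}{t+\kappa}$ |
| $a\le t<1$ | $F_1$ | $y$ |
| $1\le t\le T$ | $\dfrac{ct-F_1}{t+\kappa-1}$ | $\ln\dfrac{T+\kappa-1}{t+\kappa-1}$ |

The function $F$ is non-decreasing, with a jump from $F_1$ to $c/(a+\kappa)$ at $t=1$. By (3.3) and the equation $g'h=gh'$,

$$
1-\frac1c=\frac{\kappa g(y)}{h(y)}=\frac{\kappa g'(y)}{h'(y)}=e^{-y}\Big(1-\frac1{a+\kappa}\Big).
$$

Hence $(c-1)(T+\kappa-1)=c(\kappa-1)+F_1$, which says that $F(T)=1$.

On $[0,a]$ and on $[1,T]$, the derivative of $\Psi$ is $1+(t+p(t))G'(t)=0$. On $[a,1)$ the function $\Psi$ rises by $1-a=y$, and at $t=1$ it drops by $G(1)=y$. Since $\Psi(T)=1+T$, property 1 follows.

For $x\le a$ we have $\varphi(x)=(x+\kappa)F(x)=cx$. For $a<x\le1$ we have $\varphi(x)=(x+\kappa)F_1\le cx$, and $m$ gives this interval no mass. For $1<x\le T$ we have $\varphi(x)=(x+\kappa-1)F(x)+F_1=cx$. This is property 2. Finally, $G(0)=g(y)$, so (4.1) is (3.3).

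In both cases, properties 1 and 2 give

$$
1+T=\mathbb E\,\Psi(t_0)=1+\mathbb E\,t_0+\int\varphi\,dm=1+\mathbb E\,t_0+c\int x\,dm .
$$

By property 3, $\mathbb E\,t_0=c-1$. This proves (a).

For (b), move the mass of $m$ in each cell of a fine rational grid to the right endpoint of the cell, and round the resulting masses up to rationals. For fixed $t$, the function $(x+p(t))[x>t]$ is non-negative and non-decreasing in $x$. Hence $\Phi(t)\ge\Psi(t)\ge1+T$. The sum $\sum m_xx$ can be made arbitrarily close to $\int x\,dm$, so (b) follows from property 3. □

## 5 An approximation algorithm

### 5.1 The linear programming problem

A *guess* is a triple $(j,q,s)$, where $j,q\in V$, the number $s>0$ is the distance from $q$ to some node, and $d(q,j)\le s$. For uniform clients we also require $j=q$. There are at most $n^3$ guesses. The intention is that $j$ is a replica and that all replicas lie in the ball $B=\{b\in V: d(q,b)\le s\}$.

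For each guess we form a linear program. The variable $\rho_i$ stands for the read delay of client $i$, and $\sigma_i$ for its write delay.

$$
\begin{array}{lll}
\textit{minimize}& L=\sum_i(w_i\sigma_i+r_i\rho_i)&\\
\textit{subject to:}&\rho_i+\sigma_k\ge d(i,k)&\text{for } i,k\in V\quad\text{(i)}\\
&d(i,B)\le\rho_i\le d(i,j)&\text{for } i\in V\qquad\text{(ii)}\\
&\sigma_i+(2-\kappa)\rho_i\ge s&\text{for } i\in V\qquad\text{(iii)}
\end{array}
$$

The program is feasible, since $j\in B$. By (ii), $\rho_j=0$, and then (i) gives $\sigma_i\ge d(i,j)$. So an optimal vertex exists.

The constraint matrix consists, up to signs, of unit rows and rows of the incidence matrix of a bipartite graph. It is therefore totally unimodular [15]. In the hop case the right-hand sides are integers, so every vertex is integral.

**THE DELAY ALGORITHM**

1. For each guess, compute an optimal vertex $(\rho,\sigma)$ of the linear program.
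2. For each such solution, list the sets $R(t)=\{i:\rho_i\le t\}$, $t\ge0$. There are at most $n$ of them, and each contains $j$.
3. Add the $n$ one-element sets to the list, and output a listed set of least delay.

The algorithm runs in polynomial time. It is exact if some one-element set is optimal.

**Lemma 2.** *If $|R^*|\ge2$, then the linear program of some guess has optimal value at most $delay(R^*)$.*

*Proof.* Put $\rho_i^*=d(i,R^*)$ and $\sigma_i^*=\max_{b\in R^*}d(i,b)$. This point has objective value $delay(R^*)$. It satisfies (i), by the triangle inequality through the replica nearest to $i$.

For general clients, let $q$ minimize $\sigma^*_q$ over $V$, and let $j$ be any node of $R^*$. For uniform clients, let $q=j$ minimize $\sigma_q^*$ over $R^*$. In both cases put $s=\sigma_q^*>0$. Then $j\in R^*\subseteq B$, which gives (ii).

For general clients, (iii) holds by the choice of $q$. For uniform clients, let $b$ be a replica nearest to $i$. Then $s\le\sigma_b^*\le d(b,i)+\sigma_i^*=\rho_i^*+\sigma_i^*$, which is (iii). □

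### 5.2 The cost of rounding

Fix a guess and its solution $(\rho,\sigma)$. For real $t\ge0$, put $\ell_i(t)=0$ if $\rho_i\le t$. If $\rho_i>t$, put

$$
\ell_i(t)=\begin{cases}\min\{\rho_i+s\,p(t/s),\ \sigma_i-t\}&\text{in the hop case,}\\ \min\{\rho_i+s\,p(t/s),\ \sigma_i\}&\text{in the weighted case.}\end{cases}
$$

**Lemma 3.** *For every real $t\ge0$, the output of the algorithm has delay at most*

$$
U(t)=\sum_i\big(w_i(\sigma_i+t)+r_i\,\ell_i(t)\big).
$$

*Proof.* By (i), each node of $R(t)$ is within $\sigma_k+t$ of client $k$. This accounts for the writes. A client with $\rho_i\le t$ belongs to $R(t)$ and reads at no cost.

Now let $\rho_i>t$. By (ii), $R(t)$ contains every node within distance $t$ of $j$, and there is $b\in B$ with $d(i,b)\le\rho_i$. We have $d(b,q)\le s$ and $d(q,j)\le(\kappa-1)s$. Therefore

$$
d(i,j)\le\min\{\rho_i+\kappa s,\ \sigma_i\}. \tag{5.1}
$$

In the weighted case, client $i$ can always read from $j$. If $t\ge\kappa s$, it can read from $b$, at cost at most $\rho_i$. If $\kappa=2$ and $t\ge s$, it can read from $q$, at cost at most $\rho_i+s$. Together with (5.1), this gives $d(i,R(t))\le\ell_i(t)$.

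In the hop case, first let $t$ be an integer. Since $d(i,j)\ge\rho_i>t$, a shortest path from $j$ to $i$ has a node at distance $t$ from $j$, and this node is in $R(t)$. Hence $delay(R(t))$ is at most

$$
U'(t)=\sum_iw_i(\sigma_i+t)+\sum_{i:\,\rho_i>t}r_i\,(d(i,j)-t).
$$

Now regard $U'$ as a function of a real variable. The $\rho_i$ are integers, so $U'$ is affine on each interval between consecutive integers, including the left endpoint. It has no upward jumps, because $d(i,j)\ge\rho_i$. Thus for every real $t\ge0$,

$$
\min\{U'(\lfloor t\rfloor),\,U'(\lfloor t\rfloor+1)\}\le U'(t).
$$

Finally, $U'(t)\le U(t)$ by (5.1). □

### 5.3 Proof of Theorem 1(a)

By Lemma 2, it suffices to show that the output has delay at most $cL$ for each guess. The bound in Lemma 3 is homogeneous, so we divide $\rho$, $\sigma$, $t$ and all distances by $s$, and assume $s=1$. We shall average the bound over a random $t$.

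*General clients.* Take $t=t_0$ from Lemma 1(a). Then $\mathbb E\,\ell_i(t_0)\le c\rho_i$. By (iii), $\sigma_i\ge1$, so $\sigma_i+\mathbb E\,t_0\le c\sigma_i$. Hence $\mathbb E\,U(t_0)\le cL$.

*Uniform clients.* If $u\ge1/c$, the set $\{j\}$ suffices:

$$
delay(\{j\})=\sum_id(i,j)\le\sum_i\sigma_i\le L/u\le cL .
$$

So let $u<1/c$. Constraint (iii) now says only that $\rho_i+\sigma_i\ge1$. To compensate, we use a second random variable $t_1\ge0$ satisfying

$$
\mathbb E\,t_1\le c-1,\qquad \mathbb E\,\ell_i(t_1)\le c\rho_i+\sigma_i-1\quad\text{for all } i. \tag{5.2}
$$

In the hop case, let $t_1$ be the constant $c-1$. If $\rho_i\le c-1$, then $\ell_i(t_1)=0$ and (5.2) follows from (iii). Otherwise $\ell_i(t_1)\le\sigma_i-(c-1)$. Since $c^2>2$, we have $c\rho_i>c(c-1)>2-c$, and (5.2) again follows.

In the weighted case, let $t_1$ have density $c-1$ on $[0,1/c)$, with the remaining probability at the point $1/c$. Then

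$$
\mathbb E\,t_1=\frac{c+1}{2c^2}\le c-1,
$$

where the inequality holds for all $c\ge1.54$. If $\rho_i>1/c$, then $\ell_i(t_1)\le\sigma_i\le c\rho_i+\sigma_i-1$. If $\rho_i\le1/c$, then $\mathbb E\,\ell_i(t_1)\le(c-1)\rho_i\sigma_i$. Using $\sigma_i\ge1-\rho_i$, we get

$$
c\rho_i+\sigma_i-1-(c-1)\rho_i\sigma_i\ \ge\ c\rho_i-1+(1-\rho_i)\big(1-(c-1)\rho_i\big)=(c-1)\rho_i^2\ \ge\ 0 .
$$

So (5.2) holds in both cases.

Put $\mu=(c-1)u/(1-u)$, which lies in $[0,1)$ because $u<1/c$. Let $t$ be $t_1$ with probability $\mu$, and $t_0$ otherwise. Then $\mathbb E\,t\le c-1$ and $\mathbb E\,\ell_i(t)\le c\rho_i+\mu(\sigma_i-1)$. The contribution of client $i$ to $\mathbb E\,U(t)$ is at most

$$
u(\sigma_i+c-1)+(1-u)\,c\rho_i+(c-1)\,u\,(\sigma_i-1)=c\,\big(u\sigma_i+(1-u)\rho_i\big).
$$

Summing over $i$ gives $\mathbb E\,U(t)\le cL$. □

**Remark.** The last estimate holds client by client. The smaller factors for $\kappa=1$ therefore apply whenever all clients have the same update ratio, even if their total rates differ.

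## 6 NP-hardness

### 6.1 A selection problem

We use the following consequence of the PCP theorem [1, 2] and parallel repetition [14]. For every $\delta>0$ there is a finite alphabet $\Sigma$ for which the next problem is NP-hard.

**LABEL COVER**

INSTANCE: A bipartite graph with edge set $E\ne\emptyset$, and a nonempty relation $C_e\subseteq\Sigma\times\Sigma$ for each $e\in E$. A labeling of the vertices by $\Sigma$ satisfies $e$ if the labels of its ends form a pair in $C_e$.

QUESTION: Distinguish the case (YES) that some labeling satisfies all edges from the case (NO) that every labeling satisfies at most $\delta|E|$ edges.

We transform this into a problem about writers and servers. Fix a rational $\varepsilon\in(0,1/2)$.

**SERVER SELECTION**

INSTANCE: A set $K$ of at least $3/\varepsilon$ *writers*, a set of *servers* partitioned into nonempty groups $J_e$, $e\in E$, and a *compatibility* relation between writers and servers. Every server is compatible with some writer. A set $K_0\subseteq K$ *admits* the group $J_e$ if some server in $J_e$ is compatible with all of $K_0$.

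QUESTION: Distinguish the following two cases.

- YES: Some $K_0$ with $|K_0|\ge(1-\varepsilon)|K|$ admits every group.
- NO: Every $K_0$ with $|K_0|\ge\varepsilon|K|$ admits at most $\varepsilon|E|$ groups.

**Lemma 4.** *SERVER SELECTION is NP-hard.*

*Proof.* Put $\Lambda=(2/\varepsilon)\ln(1/\varepsilon)$, and take an instance of LABEL COVER with $\delta<\varepsilon^3/(8\Lambda^2)$. By adding unused labels we may assume $|\Sigma|\ge2/\varepsilon$. Put $\nu=\lfloor\varepsilon|\Sigma|\rfloor$, so that $\nu\ge\varepsilon|\Sigma|/2$.

The group $J_e$ has one server for each pair in $C_e$. This server assigns the two labels of the pair to the two ends of $e$.

A *mark* is a triple $(e,v,\alpha)$, where $v$ is an end of the edge $e$ and $\alpha\in\Sigma$. A server, from any group, *hits* this mark if it assigns $\alpha$ to $v$. A writer is a $\nu$-tuple of marks, and it is compatible with a server that hits none of its marks. Thus $|K|=(2|E||\Sigma|)^\nu$, which is polynomial in the input size and at least $3/\varepsilon$.

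For a set $S$ of servers, let $list(v)$ be the set of labels that members of $S$ assign to $v$. Let $\lambda$ be the average of $|list(v)|$ over the $2|E|$ edge ends. Then $S$ hits a fraction $\lambda/|\Sigma|$ of the marks. The fraction of writers compatible with all of $S$ is therefore

$$
(1-\lambda/|\Sigma|)^\nu. \tag{6.1}
$$

If all lists have at most one element, (6.1) is at least $1-\nu/|\Sigma|\ge1-\varepsilon$. Applied to a single server, this shows that each server is compatible with some writer. Applied to the servers that agree with a satisfying labeling, it gives the YES case.

In the NO case, let $|K_0|\ge\varepsilon|K|$, and let $S$ consist of the servers compatible with all of $K_0$. By (6.1), $\varepsilon\le e^{-\lambda\nu/|\Sigma|}$, so $\lambda\le\Lambda$. By Markov's inequality, at most $\varepsilon|E|/2$ edges have lists of total size greater than $4\Lambda/\varepsilon$ at their two ends.

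Suppose that $K_0$ admits more than $\varepsilon|E|$ groups. Then for at least $\varepsilon|E|/2$ edges, the product of the two lists contains a satisfying pair and has at most $(2\Lambda/\varepsilon)^2$ elements. Choose each label at random from its list, or arbitrarily if the list is empty. The expected number of satisfied edges is at least $\varepsilon^3|E|/(8\Lambda^2)>\delta|E|$, a contradiction. □

### 6.2 The network

Fix $\eta\in(0,1)$, and take $X$ and $m_x$ from Lemma 1(b). Given an instance of SERVER SELECTION, we build a network with the following nodes:

- the writers $k\in K$;
- a *reader* $v_{e,x}$ for each $e\in E$ and $x\in X$;
- a copy $f_x$ of each server $f$, for each $x\in X$;
- one *hub*, if $\kappa=2$.

They are joined by the following *links*:

- $v_{e,x}$ to $f_x$, of length $x$, for each $f\in J_e$;
- $f_x$ to $k$, of length 1, whenever $f$ and $k$ are compatible;
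- every two writers, by a link of length 1, if $\kappa=1$;
- every writer to the hub, by a link of length 1, if $\kappa=2$.

Let $N$ be a positive integer such that $Nx$ is an integer for all $x\in X$. In the weighted case the links are the edges of the network. In the hop case each link is subdivided into edges of length $1/N$, and the subdivision points are nodes too. Multiplying all distances by $N$ then gives a hop distance, and it does not affect approximation factors.

The network is connected. Distinct writers are at distance exactly $\kappa$, and $v_{e,x}$ is at distance at least $x+1$ from every writer. The next lemma shows that the detour of Section 4 is forced.

**Lemma 5.** *Let $K_0\subseteq K$ with $|K_0|\ge3$, and let $b$ be a node within distance $1+t$ of every writer in $K_0$. Then $t\ge0$. If $K_0$ does not admit $J_e$, and $x\in X$ satisfies $x>t$, then*

$$
d(v_{e,x},b)\ge x+p(t).
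$$

*Proof.* A node at distance less than 1 from a writer is either that writer or an interior node of a link at that writer. So no node is that close to three writers, and $t\ge0$.

Write $v=v_{e,x}$. Since $x+1>1+t$, no path of length at most $1+t$ from a writer contains $v$. In particular $b\ne v$. We first show that

$$
d(v,b)\ge x+\kappa-t. \tag{6.2}
$$

CASE I: Some shortest path from $v$ to $b$ contains a writer $k$. Choose $k'\in K_0$ with $k'\ne k$. Then $d(k,b)\ge d(k,k')-d(k',b)\ge\kappa-1-t$. Hence

$$
d(v,b)=d(v,k)+d(k,b)\ge(x+1)+(\kappa-1-t)=x+\kappa-t .
$$

CASE II: No shortest path from $v$ to $b$ contains a writer. If the writers are deleted, the component of $v$ is a tree, with one branch at $v$ for each server in $J_e$. The node $b$ lies in the branch of some server $f$. Since $K_0$ does not admit $J_e$, some $k'\in K_0$ is not compatible with $f$.

A shortest path from $k'$ to $b$ avoids $v$. It must therefore enter the branch from a writer $k$ compatible with $f$, and $k\ne k'$. So $d(k,b)=d(k',b)-\kappa\le1+t-\kappa$. Hence

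$$
d(v,b)\ge d(v,k)-d(k,b)\ge x+\kappa-t .
$$

This proves (6.2), which is the assertion in the hop case.

In the weighted case, the nodes other than $v$ are of three kinds. The servers linked to $v$ are at distance $x$. The writers linked to those servers are at distance $x+1$. All others are at distance at least $x+2$. So $d(v,b)-x$ is 0, 1, or at least 2. As $\kappa-t\le2$, inequality (6.2) yields $d(v,b)-x\ge\max\{0,\lceil\kappa-t\rceil\}$. □

For a replica set $R$ in this network, define

$$
C(R)=\frac1{|K|}\sum_{k\in K}\max_{b\in R}d(k,b)+\sum_{x\in X}\frac{m_x}{|E|}\sum_{e\in E}d(v_{e,x},R),
$$

and put $Z=1+\sum_xm_xx$.

**Lemma 6.** *In the YES case there is a set $R$ with $C(R)\le(1+2\varepsilon)Z$; if $\kappa=1$, it can be chosen to contain $K$. In the NO case, $C(R)\ge(1-\varepsilon)(c-\eta)Z$ for every nonempty $R$.*

*Proof.* In the YES case, choose from each group a server compatible with all of $K_0$. Let $R$ consist of all copies of the chosen servers, together with $K$ if $\kappa=1$. Each writer in $K_0$ is within distance 1 of every replica. Each other writer is within distance $\kappa+1\le3$ of every replica. The reader $v_{e,x}$ has a replica at distance $x$. So $C(R)\le Z+2\varepsilon\le(1+2\varepsilon)Z$.

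In the NO case, order the writers by their write delay $\max_{b\in R}d(k,b)$. Let $K_0$ consist of the first $\lceil\varepsilon|K|\rceil\ge3$ of them, and let $1+t$ be the largest write delay in $K_0$. At least $(1-\varepsilon)|K|$ writers have write delay at least $1+t$.

Lemma 5 applies to every $b\in R$. Thus $t\ge0$, and for each of the at least $(1-\varepsilon)|E|$ groups not admitted by $K_0$, we have $d(v_{e,x},R)\ge x+p(t)$ whenever $x>t$. Hence $C(R)\ge(1-\varepsilon)\Phi(t)$, and Lemma 1(b) finishes the proof. □

### 6.3 Proof of Theorem 1(b)

Given $c'<c$, choose $\eta$ and $\varepsilon$ so that

$$
(1-\varepsilon)(c-\eta)>c'\,(1+2\varepsilon). \tag{6.3}
$$

The set $X$ and the weights $m_x$ are now constants. So is $N$, which we choose below when $\kappa=1$. The network has polynomial size.

*General clients.* Give each writer the write rate $1/|K|$, give $v_{e,x}$ the read rate $m_x/|E|$, and set all other rates to zero. Then $delay(R)=C(R)$. By Lemma 6 and (6.3), a $c'$-approximation would solve SERVER SELECTION.

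*Uniform clients.* Here $\kappa=1$, and we simulate the rates by pendant nodes. Fix a rational $u\in(0,1/2]$ and put $M=\sum_xm_x$. Using edges of length $1/N$, attach

$$
\frac P{|K|}\ \text{ leaves to each writer,}\qquad \frac{u}{1-u}\cdot\frac{P\,m_x}{|E|}\ \text{ leaves to each reader } v_{e,x}.
$$

Here $P$ is a polynomially bounded integer, chosen so that these numbers are integers and so that $u^2P$ is at least the number of old nodes. Every node, old or new, is a client with update ratio $u$. The diameter is at most $\Delta=2\max X+5$.

Let $\pi$ send each new leaf to its neighbor and fix the old nodes. Applying $\pi$ changes each distance by at most $2/N$. For any replica set $R$, the normalized delay $delay(R)/(uP)$ is a sum of four non-negative parts:

1. The writes by leaves of writers, together with the reads by leaves of readers. This part differs from $C(\pi(R))$ by at most $2(1+M)/N$.
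2. The writes by leaves of readers. This part is at most $uM\Delta/(1-u)\le2uM\Delta$.
3. All accesses by old nodes. This part is at most $u\Delta$.
4. The reads by leaves of writers. This part is zero if $R$ contains all these leaves.

In the NO case, the first part and Lemma 6 show that every $R$ has normalized delay at least

$$
(1-\varepsilon)(c-\eta)Z-2(1+M)/N .
$$

In the YES case, take the set given by Lemma 6 and add all leaves of writers. Since that set contains $K$, its image under $\pi$ is unchanged. Its normalized delay is at most

$$
(1+2\varepsilon)Z+2(1+M)/N+(2M+1)\,u\Delta .
$$

The constants $Z$, $M$ and $\Delta$ do not depend on $N$ or $u$. By (6.3), we can choose $N$ large and $u_0$ small so that the first bound exceeds $c'$ times the second for all $u\le u_0$. For each such fixed rational $u>0$, a $c'$-approximation would solve SERVER SELECTION. □

## 7 Conclusions

Assuming P ≠ NP, we have determined how well the READ-ONE-WRITE-ALL delay can be approximated, for uniform and for general clients, and for hop distances and arbitrary metrics. One function, the detour $p(t)$, governs both the algorithm and the lower bound. It also explains why hop distances are easier. In an unweighted graph, each extra unit of write delay can be spent on moving a replica one step toward a distant reader. In a weighted graph there may be no node at which to put that replica.

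For uniform clients, let $c(u)$ be the infimum of the factors attainable in polynomial time at a fixed rational update ratio $u>0$. Section 5.3 gives $c(u)\le\min\{c,1/u\}$, and Theorem 1(b) gives $c(u)\to c$ as $u\to0$ unless P = NP. We have not determined $c(u)$ for individual values $0<u<1$. The thresholds for restricted networks, such as planar graphs and Euclidean point sets, also remain open.
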